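# Single-Level Kernel Quantile Embeddings: One Quantile Determines the Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel quantile embeddings describe a distribution through all quantiles of all its projections in a reproducing kernel Hilbert space. The existing proof that the associated discrepancies are metrics uses every quantile level. We show that one level is enough. For any $\alpha\in(0,1)$, an atomless distribution is determined, among atomless distributions, by the $\alpha$-quantiles of its quadratic projections. There is exactly one exception: $\alpha$ is rational and the distribution lies on a line in feature space. Cubic projections have no exception, and linear projections do not suffice. The proof identifies the pooled distribution with the curvature of a connection and applies a Gauss–Bonnet identity. We obtain single-level discrepancies that (i) are metrics without moment or smoothness assumptions; (ii) stay bounded under gross contamination; and (iii) control the information in all quantile levels through dimension-free inequalities.

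## 1. Introduction

The Cramér–Wold theorem states that a distribution is determined by the laws of its one-dimensional projections. It underlies sliced Wasserstein distances, as well as the kernel quantile embeddings (KQEs) and discrepancies (KQDs) of Naslidnyk et al. (2025). Those authors showed that quantiles identify distributions for many more kernels than the means used by the maximum mean discrepancy (MMD; Gretton et al., 2012). Polynomial kernels are an example.

That comparison leaves a basic question open. A mean embedding keeps one number per direction, whereas a KQE keeps the entire projected law. Are quantiles more informative than means, or is the gain only due to keeping infinitely many of them? The question also matters in practice, since extreme quantiles are hard to estimate and sensitive to outliers. Naslidnyk et al. suggest weights that ignore some levels, but their metric theorem requires weights of full support.

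This paper answers the question. Firstly, Theorem 1 is a Cramér–Wold theorem for a single level, with a complete description of when it fails. For example, a distribution with a density on $\mathbb R^d$, $d\ge2$, is determined by the medians of the products $(a^\top X+b)(c^\top X+e)$. The means of the same products give only two moments. The theorem holds on general input spaces and covers singular distributions.

Secondly, Theorems 2 and 3 remove the support condition on the weights for all bounded continuous characteristic kernels, and for many kernels that are not characteristic. In particular, median and trimmed KQDs are metrics on atomless distributions.

Finally, we show that one level also suffices quantitatively. One level of cubic projections is equivalent to the Kolmogorov distance over all linear projections, with constants depending only on the level (Theorem 4). For bounded projected densities, an explicit average of single-quantile differences dominates the full KQD of order one (Theorem 5).

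## 2. Background

### 2.1 Kernel Quantile Embeddings

Let $k$ be a kernel on $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and unit sphere $S_{\mathcal H}$. We work throughout under the assumptions of Naslidnyk et al. (2025).

**Assumption 1.** The space $\mathcal X$ is a separable, $\sigma$-compact Hausdorff space.

**Assumption 2.** Kernels are continuous, and their feature maps $x\mapsto k(x,\cdot)$ are injective.

**Embeddings.** For a Borel probability measure $P$ and $\alpha\in(0,1)$, let $\rho^\alpha_{u\#P}=\inf\{t:P(u\le t)\ge\alpha\}$. Thus
$$\rho^\alpha_{u\#P}\le t\iff P(u\le t)\ge\alpha. \tag{1}$$
The KQE of $P$ is the family $\rho^\alpha_{u\#P}\,u$, indexed by $\alpha$ and $u\in S_{\mathcal H}$. We use the following form of Theorem 1 of Naslidnyk et al. (2025).

> **(CW)** If $u\#P=u\#Q$ for every $u\in\mathcal H$, then $P=Q$.

A bounded kernel is *mean-characteristic* if the means $\mathbb E_Pu$, $u\in\mathcal H$, determine $P$.

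**Discrepancies.** For $p\ge1$ and probability measures $\nu$ on $(0,1)$ and $\gamma$ on $S_{\mathcal H}$, set
$$\text{e-KQD}_p^p(P,Q;\nu,\gamma)=\iint|\rho^\alpha_{u\#P}-\rho^\alpha_{u\#Q}|^p\,\nu(d\alpha)\,\gamma(du).$$
The sup-KQD replaces the average over $u$ by a supremum. The linear kernel with uniform $\nu$ and $\gamma$ gives the sliced Wasserstein distance $\mathrm{SW}_p$.

### 2.2 Uniqueness from Partial Information

**Fewer directions.** Cuesta-Albertos et al. (2007) describe sets of directions that determine a law, and Cholaquidis (2026) studies the stability of this recovery. With all directions available, sharp comparisons with Wasserstein distances are known (Bobkov and Götze, 2024; Carlier et al., 2025; Zighem, 2026). These results use the whole law of each projection.

**Fewer levels.** One level of linear directional quantiles describes a halfspace depth region (Kong and Mizera, 2012). Even all the depth regions together need not determine the distribution (Nagy, 2021). Trimmed sliced distances are used for inference under weak assumptions (Manole et al., 2022), but already on the real line they are not metrics.

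The closest positive result we know is due to Marinacci (2000): an atomless probability is determined by the collection of *all* events having one given probability in $(0,1)$. Theorem 2(a) adapts this to kernels that approximate arbitrary events. Our main theorem concerns events cut out by just two hyperplanes, where no such approximation is available.

## 3. Single-Level Embeddings and Discrepancies

### 3.1 Single-Level Embeddings

Fix $\alpha\in(0,1)$. The *level-$\alpha$ embedding* of $P$ is the map $u\mapsto\rho^\alpha_{u\#P}$. We restrict attention to *atomless* measures, meaning those that give mass zero to every point. Some restriction is unavoidable, since an atom of mass above $\max(\alpha,1-\alpha)$ fixes the whole embedding.

For a class of functions $\mathcal U$, define the *margin*
$$\Delta_\alpha(P,Q;\mathcal U)=\sup_{v\in\mathcal U,\ t\in\mathbb R}\big[\,|\mu(v\le t)|-|R(v\le t)-\alpha|\,\big]_+,\qquad R=\frac{P+Q}2,\quad\mu=\frac{P-Q}2. \tag{2}$$
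It measures how far $P(v\le t)$ and $Q(v\le t)$ can lie on opposite sides of $\alpha$. By (1), a positive margin implies $\rho^\alpha_{v\#P}\ne\rho^\alpha_{v\#Q}$ for some $v\in\mathcal U$.

Let $\kappa$ be a base kernel with RKHS $\mathcal G$ and feature map $\psi$. Write $\mathcal H_j$ for the RKHS of $(1+\kappa)^j$. It contains every product of $j$ functions from $\mathbb R+\mathcal G$ (Aronszajn, 1950). If $\kappa$ is linear, $\mathcal H_j$ consists of the polynomials of degree at most $j$. Call $P$ *collinear* if $\psi\#P$ is carried by an affine line in $\mathcal G$.

**Theorem 1 (Single-Level Cramér–Wold Theorem).** *Let $P$ be atomless and $\alpha\in(0,1)$.*

*(a) Suppose that $P$ is not collinear, or that $\alpha$ is irrational. For every atomless $Q\ne P$, there are $f,g\in\mathbb R+\mathcal G$ such that $P(fg\le0)$ and $Q(fg\le0)$ lie strictly on opposite sides of $\alpha$. In particular, for atomless $Q$,*
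$$\rho^\alpha_{v\#P}=\rho^\alpha_{v\#Q}\ \text{ for all }v\in\mathcal H_2\quad\Longrightarrow\quad P=Q.$$

*(b) If $P$ is collinear and $\alpha$ is rational, then some atomless $Q\ne P$ has the same level-$\alpha$ embedding on $\mathcal H_2$.*

The exception never occurs when $\kappa(x,x)$ is constant, because a line meets a sphere in at most two points.

The proof, in Appendix A.2, reduces to two dimensions. There we measure the angle between two lines by the $R$-mass of the double wedge between them. If no wedge separates $P$ from $Q$ at level $\alpha$, the angular profile of $P-Q$ seen from a point is unchanged when the point moves along a line. Carrying the profile around a triangle rotates it by twice the mass of the triangle. The profile is therefore invariant under all rotations, and so it vanishes. Lines carrying a large mass need a separate argument.

Call a kernel *$\alpha$-characteristic* if $\Delta_\alpha(P,Q;\mathcal H)>0$ for all distinct atomless $P,Q$. On atomless measures, this property lies strictly between the two existing notions.

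**Theorem 2 (One Quantile versus the Mean).** *Let $\alpha\in(0,1)$.*

*(a) Every bounded mean-characteristic kernel is $\alpha$-characteristic.*

*(b) The kernel $(1+\kappa)^3$ is $\alpha$-characteristic for every $\kappa$. In particular, the converse of (a) is false.*

*(c) The level-$\alpha$ embedding for the linear kernel on $\mathbb R^d$ is not injective, even on smooth positive densities. For $\alpha=1/2$, this remains true after adding the feature $\|x\|^2$.*

The proof is in Appendix A.3.

### 3.2 Single-Level Discrepancies

**Theorem 3 (KQDs Are Metrics for Every Weighting).** *Let $\nu$ be any probability measure on $(0,1)$, and let $\gamma$ have full support.*

*(a) For the kernels of Theorem 2(a) and (b), e-KQD$_p$ and sup-KQD$_p$ are metrics on atomless measures, possibly taking the value $+\infty$. For $(1+\kappa)^2$, the same holds on atomless non-collinear measures.*

*(b) If $\nu$ is supported in $[\tau,1-\tau]$ with $\tau>0$, both discrepancies are finite for all $P,Q$. For fixed $\eta<\tau$, they remain bounded when a fraction $\eta$ of each measure is replaced arbitrarily.*

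For $\nu=\delta_{1/2}$, any contamination fraction below one half is allowed. Each direction then needs one $O(n)$ selection among $n$ projected samples, and stores one number.

The Gaussian e-KQD of Naslidnyk et al. draws directions by normalising $\sum_j\lambda_jk(z_j,\cdot)$, with landmarks $z_j$ and independent standard normal $\lambda_j$. Finitely many landmarks already suffice at a single level.

**Corollary 1 (Finitely Many Landmarks).** *Let $k$ be a Gaussian kernel on $\mathbb R^d$, $d\ge2$. Take as landmarks the $\binom{d+2}2$ vertices and edge midpoints of a nondegenerate simplex. For every $\nu$, the resulting e-KQD separates all distributions with densities.*

Both results are proved in Appendix A.4. Theorem 1 also has two interpretations outside kernel methods.

**Connection 1 (Linear Classifiers).** Among atomless laws on $\mathbb R^d$, a law not carried by a line is determined by knowing which pairs of affine classifiers disagree on at least half of the population.

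**Connection 2 (Crofton Metrics).** The probability of disagreement is a pseudometric on half-spaces, of the kind studied in connection with Hilbert's fourth problem (Ambartzumian, 1976). Theorem 1 says that this pseudometric is determined by its balls of one radius. This is analogous to the theorem of Beckman and Quarles (1953) on maps preserving one Euclidean distance, which also fails in dimension one.

## 4. Stability of Single-Level Embeddings

We compare one level with the projected Kolmogorov distance
$$\mathrm{KS}(P,Q)=\sup_{u\in\mathcal G,\ t\in\mathbb R}|P(u\le t)-Q(u\le t)|,$$
which uses all levels. Let $\mathcal U_3\subset\mathcal H_3$ consist of the functions $q(u)$, where $u\in\mathcal G$ and $q$ is a polynomial of degree at most three. Below, $C_\alpha$ depends only on $\alpha$.

**Theorem 4 (Dimension-Free Stability).**

*(a) For every $\kappa$ and all atomless $P,Q$,*
$$\tfrac23\,\Delta_\alpha(P,Q;\mathcal U_3)\le\mathrm{KS}(P,Q)\le C_\alpha\,\Delta_\alpha(P,Q;\mathcal U_3).$$

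*(b) Let $\kappa$ be linear on $\mathbb R^d$, $d\ge2$. Suppose that every two-dimensional orthogonal projection of $P$ and of $Q$ has a density bounded by $A(1+\|y\|^2)^{-3/2}$. Then*
$$\mathrm{KS}(P,Q)\le C_\alpha A^2\sqrt{\Delta_\alpha(P,Q;\mathcal H_2)}.$$

The proof is in Appendix A.5. Isotropic log-concave laws satisfy the condition in (b) with an absolute constant $A$.

**Testing.** For linear $\kappa$, the sublevel sets of $\mathcal U_3$ have VC dimension $O(d)$ (Goldberg and Jerrum, 1995). By the VC inequality, the empirical margin from two samples of size $n$ is within
$$r_n=C\sqrt{(d+\log(1/\delta))/n}$$
of the true margin, with probability at least $1-\delta$. Rejecting when it exceeds $r_n$ gives a test of level $\delta$. By Theorem 4(a), its power is at least $1-\delta$ against every atomless pair with $\mathrm{KS}(P,Q)>2C_\alpha r_n$.

The last result concerns averaged quantile differences, which can be estimated by Monte Carlo.

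**Theorem 5 (One Level Dominates All Levels).** *Suppose $\kappa(x,x)\le1$. Let $u\in S_{\mathcal G}$ be such that $u\#P$ and $u\#Q$ have densities bounded by $M$. Let $v=\pm(u^3+c_2u^2+c_1u)$, with a uniform sign and an independent pair $(c_1,c_2)$ uniform on $[-12,12]^2$. Then*
$$W_1(u\#P,u\#Q)\le C_\alpha M^6\ \mathbb E\,|\rho^\alpha_{v\#P}-\rho^\alpha_{v\#Q}|.$$
*Consequently, suppose the density bound holds for $\gamma_0$-almost every $u$, and let $\gamma$ be the law of $v/\|v\|_{\mathcal H_3}$ when $u\sim\gamma_0$. Then*
$$\text{e-KQD}_1(P,Q;\mathrm{Leb},\gamma_0)\le C_\alpha M^6\ \text{e-KQD}_1(P,Q;\delta_\alpha,\gamma),$$
*where the left side uses $\kappa$ and the right side uses $(1+\kappa)^3$.*

The proof is in Appendix A.6. Under the density bound, lower bounds for the full distance thus pass to a single level. An example is the inequality $W_1\le C_d\,\mathrm{SW}_1^{1/d}$ on the unit ball (Carlier et al., 2025).

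## 5. Discussion and Future Work

The advantage of quantiles over means survives when each is allowed one number per direction. On $\mathbb R^d$, means need infinitely many features to identify distributions. A single quantile needs only polynomials of degree two, or degree three if collinear distributions are included.

Several questions remain. We do not know whether the square root in Theorem 4(b) is necessary, and we have not optimised the power of $M$ in Theorem 5. That theorem uses a specific law of directions, and we have not proved an analogue for Gaussian directions. It would also be useful to know whether Corollary 1 holds for random landmarks, and whether a trimmed mean can replace the quantile. The empirical performance of single-level discrepancies is not studied here.

---

# Supplementary Material

## A. Proofs of Theoretical Results

Throughout, $\beta=\min(\alpha,1-\alpha)$, and $R,\mu$ are as in (2). Thus $|\mu|\le R$, and $\mu$ has total mass zero. The letter $C$ denotes absolute constants, and $C_\beta$ denotes constants depending only on $\beta$.

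### A.1 Two Preliminary Lemmas

**Lemma 1.** *If $\Delta_\alpha(P,Q;\mathcal H)>0$, then $\rho^\alpha_{u\#P}\ne\rho^\alpha_{u\#Q}$ for all $u$ in a nonempty open subset of $S_{\mathcal H}$.*

*Proof.* After rescaling, and possibly exchanging $P$ and $Q$, we have $P(v\le t)>\alpha>Q(v\le t)$ for some $v\in S_{\mathcal H}$. Increase $t$ slightly so that also $R(v=t)=0$. Convergence in $\mathcal H$ implies pointwise convergence. By dominated convergence, both inequalities therefore hold for all $u$ near $v$. By (1), $\rho^\alpha_{u\#P}\le t<\rho^\alpha_{u\#Q}$ for these $u$. ∎

**Lemma 2.** *If $R$ is atomless, then $u\#R$ is atomless for a dense set of $u\in\mathcal G$.*

*Proof.* The space $\mathcal G$ is separable, so it carries a nondegenerate Gaussian measure, which has full support. Draw $u$ from it. For $x\ne y$ we have $\psi(x)\ne\psi(y)$, so $u(x)\ne u(y)$ almost surely. By Fubini's theorem, $(R\otimes R)\{u(x)=u(y)\}=0$ for almost every $u$. ∎

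### A.2 Proof of Theorem 1

We first work on the sphere $S^2$. Until the end of the proof of Proposition 1, $R$ is an atomless probability measure on $S^2$, and $\mu$ is a signed measure with $|\mu|\le R$ and $\mu(S^2)=0$. Both are invariant under $z\mapsto-z$.

For unit vectors $a,b$, define the *wedge*
$$W(a,b)=\{z:(a\cdot z)(b\cdot z)<0\},$$
and put $\omega(r)=\sup_aR(|a\cdot z|\le r)$.

Call $a$, and the great circle $a^\perp$, *charged* if $R(a^\perp)>0$. Distinct great circles meet in a null set, so only countably many are charged. Call a point *regular* if it lies on no charged circle. All but countably many points of an uncharged circle are regular.

**Proposition 1.** *Suppose that, for some $\varepsilon\in[0,1]$ and all uncharged $a,b$,*
$$|\mu(W(a,b))|\le\varepsilon+|R(W(a,b))-\beta|. \tag{3}$$

*(a) If $\varepsilon=0$, then $\mu=0$, unless $\beta$ is rational and $R$ is carried by a great circle.*

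*(b) If $\omega(r)\le Mr$ for all $r>0$, then $|\mu(W)|\le C_\beta M^2\sqrt\varepsilon$ for every wedge $W$.*

**Profiles.** Let $x$ be regular and $a\perp x$. Let $a^\theta=a\cos\theta+(x\times a)\sin\theta$ be the rotation of $a$ about $x$. As $\theta$ runs from $0$ to $\pi$, the wedges $W(a,a^\theta)$ increase, and their mass runs continuously from $0$ to $1$. Define
$$\varphi_{x,a}(s)=\mu(W(a,a^\theta))\qquad\text{when }R(W(a,a^\theta))=s.$$
Since $|\mu|\le R$, this is a well-defined 1-Lipschitz function. It vanishes at $0$ and $1$, and we extend it with period one.

Put $S_r\varphi(s)=\varphi(s+r)-\varphi(r)$. On 1-periodic functions vanishing at zero,
$$S_rS_{r'}=S_{r+r'},\qquad S_1=\mathrm{Id},\qquad\|S_r\varphi\|_\infty\le2\|\varphi\|_\infty.$$
Additivity over consecutive wedges with apex $x$ gives
$$\varphi_{x,a^\theta}=S_r\varphi_{x,a},\qquad r=R(W(a,a^\theta)),\quad0\le\theta\le\pi. \tag{4}$$
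Evaluating (4) at $\beta$ and using (3), we get
$$|\varphi_{x,a}(s+\beta)-\varphi_{x,a}(s)|\le\varepsilon\qquad\text{for all }s. \tag{5}$$

The main step compares profiles at different points.

**Lemma 3 (Transport).** *Assume (3), and let $\eta\in(0,1]$ satisfy $\omega(2\eta)<\beta$. For regular points $x,x'\in\ell^\perp$ and $0<\delta\le\eta/2$,*
$$\|\varphi_{x,\ell}-\varphi_{x',\ell}\|_\infty\le C\left(\frac\varepsilon\delta+\frac{R(|\ell\cdot z|\le\delta/\eta)}{\eta^2}\right). \tag{6}$$

*Proof.* Choose coordinates with $\ell=e_3$, and set
$$x_t=(\cos t,\sin t,0),\qquad y_t=x_t\times\ell,\qquad n(t,\theta)=\ell\cos\theta+y_t\sin\theta.$$
Write $\varphi_t=\varphi_{x_t,\ell}$, and fix $s\in[0,1-\beta]$.

*One step.* Let $x_t,x_{t'}$ be regular, with $|t-t'|\le\delta$. Choose $a=n(t,\theta)$ and $b=n(t',\theta')$, with $\theta,\theta'\in[0,\pi]$, so that
$$R(W(\ell,a))=s+\beta,\qquad R(W(\ell,b))=s.$$
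Let $T$ be the set where $\ell\cdot z$ and $a\cdot z$ have one sign and $b\cdot z$ has the other. Checking the sign patterns shows that, $R$-almost everywhere,
$$\mathbf 1_{W(a,b)}=\mathbf 1_{W(\ell,a)}-\mathbf 1_{W(\ell,b)}+2\cdot\mathbf 1_T.$$
Hence
$$R(W(a,b))=\beta+2R(T),\qquad\mu(W(a,b))=\varphi_t(s+\beta)-\varphi_{t'}(s)+2\mu(T).$$
By (3) and (5),
$$|\varphi_t(s)-\varphi_{t'}(s)|\le2\varepsilon+4R(T). \tag{7}$$

*The set $T$ is small.* We claim that $\theta-\theta'\ge\eta$. Otherwise $a'=n(t,\max(\theta,\theta'))$ satisfies $\|a'-b\|\le2\eta$ and $R(W(\ell,a'))\ge s+\beta$. The set $W(\ell,a')\setminus W(\ell,b)$ then has mass at least $\beta$ and lies in $\{|b\cdot z|\le2\eta\}$. This contradicts $\omega(2\eta)<\beta$.

If $\theta'=0$ or $\theta=\pi$, then $T$ is empty. Otherwise, each $z\in T$ with $z_3>0$ satisfies
$$y_t\cdot z>-z_3\cot\theta,\qquad y_{t'}\cdot z<-z_3\cot\theta'.$$
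Subtract these, and use $\|y_t-y_{t'}\|\le\delta$ and $\cot\theta'-\cot\theta\ge\eta$. This gives $z_3\le\delta/\eta$. Since $\theta\ge\eta$ and $\theta'\le\pi-\eta$, the same two inequalities give $-\delta/\eta^2\le y_t\cdot z\le\delta+\delta/\eta^2$. By symmetry,
$$T\subset\{|z_3|\le\delta/\eta,\ \ |y_t\cdot z|\le2\delta/\eta^2\}. \tag{8}$$

*Summing the steps.* Write $x=x_{t_0}$ and $x'=x_{t_N}$, with $2\pi\le t_N-t_0<4\pi$. Choose intermediate regular points with $\delta/3\le t_{i+1}-t_i\le\delta$. Then $N\le C/\delta$.

If $|z_3|\le\delta/\eta\le1/2$, the function $t\mapsto y_t\cdot z$ is a sinusoid of amplitude at least $1/2$. So $z$ belongs to the right side of (8) for at most $C/\eta^2$ of the values $t=t_i$. Summing (7) proves the required bound at $s$.

For $s\in(1-\beta,1]$, apply the bound at $s-\beta$ and use (5). ∎

**Holonomy.** Let $\ell_1,\ell_2,\ell_3$ be pairwise nonparallel unit vectors. Let $x_3,x_1,x_2$ be the unit vectors along $\ell_1\times\ell_2$, $\ell_2\times\ell_3$ and $\ell_3\times\ell_1$, and suppose that these points are regular. Put
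$$r_3=R(W(\ell_1,\ell_2)),\qquad r_1=R(W(\ell_2,\ell_3)),\qquad r_2=R(W(\ell_3,\ell_1)).$$
By (4),
$$\varphi_{x_3,\ell_2}=S_{r_3}\varphi_{x_3,\ell_1},\qquad\varphi_{x_1,\ell_3}=S_{r_1}\varphi_{x_1,\ell_2},\qquad\varphi_{x_2,\ell_1}=S_{r_2}\varphi_{x_2,\ell_3}.$$
Let $D$ be the set where all three numbers $\ell_i\cdot z$ have the same sign. Points of $D$ lie in none of the three wedges, and almost every other point lies in exactly two. Thus
$$r_1+r_2+r_3=2-2R(D).$$
For uniform $R$, this is Girard's formula for the area of a spherical triangle.

Under the hypotheses of Lemma 3, let $E$ be the largest of the bounds (6) for $\ell_1,\ell_2,\ell_3$. Alternating the three rotations with transport along the three sides gives
$$\|S_{-2R(D)}\varphi_{x_3,\ell_1}-\varphi_{x_3,\ell_1}\|_\infty\le5E. \tag{9}$$

For any fixed regular $x_3$ and $\ell_1\perp x_3$, the available values of $2R(D)$ are dense in $[0,1]$. To see this, rotate $\ell_1$ about $x_3$ to obtain $\ell_2$ with $r_3=1/2$. Then rotate $\ell_3$ from $\ell_1$ to $-\ell_1$ about a regular point of $\ell_1^\perp$ other than $\pm x_3$. The mass $R(D)$ decreases continuously from $1/2$ to $0$, and $x_1$ is regular for all but countably many angles.

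Finally, periodicity gives
$$\int_0^1S_r\varphi(s)\,dr=0. \tag{10}$$

**Proof of Proposition 1(b).** All points are regular, and $M\ge1$. By letting $\varepsilon$ decrease to zero, it suffices to treat $\varepsilon>0$. Take $\eta=\beta/(4M)$ and $\delta=\sqrt{\varepsilon\eta^3/M}\le\eta/2$. Then (6) is at most $C_\beta M^2\sqrt\varepsilon$, uniformly in $\ell$.

By (9) and continuity in $r$, every profile $\varphi$ satisfies $\|S_r\varphi-\varphi\|_\infty\le C_\beta M^2\sqrt\varepsilon$ for all $r$. Integrating in $r$ and using (10) bounds $\|\varphi\|_\infty$. The $\mu$-measure of any wedge is a value of a profile. ∎

**Proof of Proposition 1(a).** We use the following observation twice.

> $(\ast)$ Suppose that $\mu(W(\ell,b))=0$ for all $b\ne\pm\ell$ such that the direction of $\ell\times b$ lies outside a fixed countable set. Then $\mu$ vanishes off $\ell^\perp$.

Indeed, the map $z\mapsto z/(\ell\cdot z)$ sends these wedges to all open half-planes in a dense set of directions. The Fourier transform of the image of $\mu$ therefore vanishes on a dense set, and hence everywhere. The map identifies only antipodal points, and $\mu$ is symmetric.

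*Case 1: every great circle has mass less than $\beta$.* Then $\omega(2\eta)<\beta$ for some $\eta$. Otherwise, by compactness, a sequence of shrinking bands would converge to a circle of mass at least $\beta$.

For a fixed triangle in (9), the three sides are uncharged. Since $\varepsilon=0$, we have $E\to0$ as $\delta\to0$. Every profile thus satisfies $S_r\varphi=\varphi$ for a dense set of $r$, and so for all $r$. By (10), every profile is zero. Applying $(\ast)$ with an uncharged $\ell$ gives $\mu=0$.

*Case 2: some circle $L=\ell^\perp$ has mass $m\ge\beta$.* Identify antipodal points of $L$, and parametrise its arcs by $R$-mass, with starting points in $\mathbb R/m\mathbb Z$.

For a unit vector $c\perp\ell$, let $a_\tau$ be the unit vector along $\ell+\tau c$. It is uncharged for all but countably many $\tau$. As $\tau\downarrow0$, the sign of $a_\tau\cdot z$ tends to that of $\ell\cdot z$ off $L$, and equals that of $c\cdot z$ on $L$. Taking this limit in both arguments of (3), with two choices of $c$, gives
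$$|\mu(I)|\le|R(I)-\beta|\qquad\text{for every arc }I\subset L. \tag{11}$$
Taking it in one argument gives
$$\mu(W(\ell,b))+\mu(I)=0\qquad\text{if }R(W(\ell,b))+R(I)=\beta. \tag{12}$$
Here $b$ is uncharged, and $I$ is any arc of $L$ starting at $L\cap b^\perp$, in either direction.

If $m=1$, then (11) shows that the distribution function of $\mu$ in the mass parameter has periods $1$ and $\beta$. It is continuous, so $\mu=0$ when $\beta$ is irrational.

Suppose now that $m<1$. Call $y\in L$ *good* if it lies on no other charged circle. All but countably many points of $L$ are good. As $b$ rotates about a good point, $R(W(\ell,b))$ takes every value in $(0,1-m)$.

Fix $\sigma$ in the nonempty interval $J=(\max(0,\beta+m-1),\beta)$. Let $\Psi_\sigma(w)$ be the $\mu$-measure of the arc $[w,w+\sigma]$. By (12), the two arcs of mass $\sigma$ on either side of a good point have equal $\mu$-measure. By continuity,
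$$\Psi_\sigma(w)=\Psi_\sigma(w-\sigma)\qquad\text{for all }w.$$
If $\sigma/m$ is irrational, $\Psi_\sigma$ is therefore constant, and equal to its average $\sigma\mu(L)/m$. This identity extends by continuity to all $\sigma\in\overline J$. At $\sigma=\beta$, (11) gives $\mu(L)=0$. Thus $\Psi_\sigma=0$ for all $\sigma\in J$. Taking differences shows that all arcs of small mass have $\mu$-measure zero, so $\mu|_L=0$.

Since $m\ge\beta$, (12) now gives $\mu(W(\ell,b))=0$ whenever $b$ is uncharged and $R(W(\ell,b))\le\beta$. A larger wedge $W(\ell,b)$ with a good apex splits into one such wedge and finitely many wedges of mass $\beta$ with uncharged sides. By (3), it also has $\mu$-measure zero. Now $(\ast)$ gives $\mu=0$. ∎

**Proof of Theorem 1(a).** We return to measures on $\mathcal X$. Let $Q$ be atomless, and suppose that no pair $f,g$ as in the statement exists. Then
$$|\mu(fg\le0)|\le|R(fg\le0)-\alpha|\qquad\text{for all }f,g\in\mathbb R+\mathcal G. \tag{13}$$
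Fix $u\in\mathcal G$ with $u\#R$ atomless.

If $P$ is not collinear, there is $v\in\mathcal G$ such that $(u,v)\#R$ is not carried by a line. Otherwise each member of a countable orthonormal basis of $\mathcal G$ would be an affine function of $u$, on a common set of full measure. Then $\psi$ would map that set into a line. If $P$ is collinear, then $\alpha$ is irrational, and we take $v=0$.

Push $R$ and $\mu$ to $S^2$ by $(1,u,v)/\|(1,u,v)\|$, and symmetrise. Up to null sets, wedges with uncharged sides correspond to sets $\{fg\le0\}$, and are closed under complements. Thus (13) gives (3) with $\varepsilon=0$. Proposition 1(a) yields $u\#P=u\#Q$.

By Lemma 2 this holds for a dense set of $u$, and by pointwise convergence for all $u$. Then (CW) gives $P=Q$. ∎

**Proof of Theorem 1(b).** On a set of full $P$-measure, write $\psi(x)=\psi_0+t(x)\psi_1$. The function $t$ is injective there, so its distribution function $F$ is continuous. On this set, each function $(1+\kappa(z,\cdot))^2$ is a polynomial of degree at most two in $t$. Hence so is every $v\in\mathcal H_2$.

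In the uniform coordinate $F(t)\in\mathbb R/\mathbb Z$, each set $\{v\le c\}$ is therefore an arc, up to a null set. Write $\alpha=j/n$ and define
$$dQ=\big(1+\tfrac12\cos(2\pi nF(t))\big)\,dP.$$
Every arc of length $\alpha$ has $Q$-mass $\alpha$, and the density is positive. So $Q(v\le c)\ge\alpha$ if and only if $P(v\le c)\ge\alpha$. By (1), the embeddings agree. ∎

### A.3 Proof of Theorem 2

**(a)** This combines Marinacci's (2000) uniqueness principle with a density argument as in Fukumizu et al. (2009).

Let $P\ne Q$ be atomless. The density $f=dP/dR$ has mean one and is not constant. Choose a set $A$ and a number $c$ with $\{f>c\}\subset A\subset\{f\ge c\}$ and $R(A)=\alpha$. This is possible because $\{f=c\}$ can be cut by a function from Lemma 2. The mean of $f$ on $A$ strictly exceeds its mean on the complement. Hence $P(A)>\alpha>Q(A)$.

The space $\mathbb R+\mathcal H$ is dense in $L^1(R)$. Indeed, if $|h|\le1$ and $h$ annihilates this space, then $(1+h)R$ is a probability measure with the same mean embedding as $R$, so $h=0$.

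Approximate $1-2\cdot\mathbf 1_A$ in $L^1(R)$ by functions $v-t$ with $v\in\mathcal H$. The sets $\{v\le t\}$ converge to $A$ in $R$-measure, so the margin is positive.

**(b)** By (CW), $P\ne Q$ implies $\mathrm{KS}(P,Q)>0$. The claim follows from Theorem 4(a), whose proof is independent of this one. The cubic polynomial kernel on $[0,1]$ is not mean-characteristic, since its means record only three moments.

**(c)** A spherical Gaussian law and a spherical Cauchy law can be scaled to have the same $\alpha$-quantile in every direction.

For the second claim, stereographic projection turns the sublevel sets of $a\|x\|^2+b^\top x$ into caps of $S^d$, up to null sets. Under any positive even density on $S^d$, a cap has mass at least $1/2$ exactly when it contains a hemisphere. By (1), all such densities give the same medians. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Symmetry is clear, and the triangle inequality follows from Minkowski's inequality. Let $P\ne Q$ belong to the stated class. By Theorems 1 and 2 and Lemma 1,
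$$\int|\rho^\alpha_{u\#P}-\rho^\alpha_{u\#Q}|^p\,\gamma(du)>0\qquad\text{for every }\alpha\in(0,1).$$
Integrating against $\nu$ shows that e-KQD is positive, and sup-KQD is at least as large.

For (b), choose $B$ such that $\{x:\sqrt{k(x,x)}>B\}$ has mass less than $\tau-\eta$ under both $P$ and $Q$. After contamination, its mass is less than $\tau$. Since $|u(x)|\le\sqrt{k(x,x)}$ for $u\in S_{\mathcal H}$, all quantiles with levels in $[\tau,1-\tau]$ lie in $[-B,B]$. Both discrepancies are at most $2B$. ∎

**Corollary 1.** Let $z_0,\dots,z_d$ be the vertices and $\sigma$ the bandwidth. Put $w_i(x)=\exp((z_i-z_0)^\top x/(2\sigma^2))$, so that $w_0=1$. Then
$$k\big(\tfrac{z_i+z_j}2,x\big)=c_{ij}\,k(z_0,x)\,w_i(x)w_j(x),\qquad c_{ij}>0.$$
So the span $\mathcal V$ of the landmark functions contains $k(z_0,\cdot)f(w)g(w)$ for all affine $f,g$, where $w=(w_1,\dots,w_d)$.

The map $w$ is a diffeomorphism onto $(0,\infty)^d$. Thus, for distinct $P,Q$ with densities, $w\#P$ and $w\#Q$ are distinct, atomless and non-collinear. The positive factor $k(z_0,\cdot)$ does not affect signs, so Theorem 1(a) gives $\Delta_\alpha(P,Q;\mathcal V)>0$ for every $\alpha$. The law of the directions has full support on the unit sphere of $\mathcal V$, and we conclude as above. ∎

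### A.5 Proof of Theorem 4

The following lemma is a stability result for Cauchy's functional equation on a restricted domain. Its doubling step follows the idea of Hyers (1941).

**Lemma 4.** *Let $\Phi$ be continuous on $[0,1]$, and put $D(b,h)=\Phi(b+h)-\Phi(b)$. For $\beta/4\le h\le\beta$, define*
$$\begin{aligned}E_0(b)&=D(b,\beta),&&0\le b\le1-\beta,\\E_1(b,h)&=D(b,h)+\Phi(\beta-h),&&13\beta/16\le b\le1-h,\\E_2(b,h)&=D(b,h)-\Phi(1-\beta+h),&&0\le b\le15\beta/16.\end{aligned}$$
*For $p\in\{1,\infty\}$, we have $\|\Phi\|_p\le C_\beta\max_i\|E_i\|_p$, with Lebesgue norms on the stated domains.*

*Proof.* Write $f\approx g$ if $\|f-g\|_p\le C_\beta\max_i\|E_i\|_p$ on the domain in question.

For $h\in[\beta/4,\beta]$, put $m(h)=-\Phi(\beta-h)$. Averaging $E_1-E_2$ over $b\in[13\beta/16,15\beta/16]$ gives $\Phi(1-\beta+h)\approx m(h)$. Hence, for $h$ in this range,
$$D(b,h)\approx m(h)\qquad\text{on }0\le b\le1-h. \tag{14}$$

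For $h<\beta/4$, let $m(h)$ be the average of $m(h+g)-m(g)$ over $g\in[\beta/4,\beta/2]$. Average the identity
$$D(b,h)=\begin{cases}D(b,h+g)-D(b+h,g),&b\le1/2,\\D(b-g,h+g)-D(b-g,g),&b>1/2,\end{cases}$$
over the same $g$. This extends (14) to all $h\in[0,\beta]$.

Next, average over $b\in[0,1/2]$ the identities
$$D(b,2h)=D(b,h)+D(b+h,h),\qquad E_0(b)=D(b,h)+D(b+h,\beta-h).$$
They give $m(2h)\approx2m(h)$ on $[0,\beta/2]$, and $m(h)\approx-m(\beta-h)$ on $[0,\beta]$. Therefore $2|m|\approx|m\circ\tau|$, where $\tau(h)=2\min(h,\beta-h)$. The map $\tau$ preserves Lebesgue measure on $[0,\beta]$, so $\|m\circ\tau\|_p=\|m\|_p$. It follows that $m\approx0$, and then $D\approx0$ by (14).

By the definition of $m$, we have $\Phi\approx0$ on $[0,3\beta/4]$. Averaging $\Phi(s)=\Phi(s-h)+D(s-h,h)$ over $h\in[\beta/4,\beta/2]$ extends this interval by $\beta/4$. At most $4/\beta$ such steps cover $[0,1]$. ∎

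**Proof of Theorem 4(a).** The indicator of a sublevel set of a cubic is a constant plus a signed sum of at most three indicators of half-lines. Each half-line in $u$ has $\mu$-measure at most $\mathrm{KS}(P,Q)/2$ in absolute value. This proves the first inequality.

For the second, suppose that $u\#R$ is atomless, with distribution function $F$. Put
$$\Phi(s)=\mu(F(u)\le s). \tag{15}$$
This function is 1-Lipschitz, vanishes at $0$ and $1$, and satisfies $\Phi(F(t))=\mu(u\le t)$. The quantities $E_0,E_1,E_2$ are the $\mu$-measures of the events that $F(u)$ belongs to
$$[b,b+\beta],\qquad[0,\beta-h]\cup[b,b+h],\qquad[b,b+h]\cup[1-\beta+h,1].$$
Each event has $R$-mass $\beta$. Up to null sets, both it and its complement are sublevel sets of members of $\mathcal U_3$. Hence $|E_i|\le\Delta_\alpha(P,Q;\mathcal U_3)$. Lemma 4 with $p=\infty$ gives
$$\sup_t|P(u\le t)-Q(u\le t)|\le C_\beta\,\Delta_\alpha(P,Q;\mathcal U_3).$$
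For general $u$, use Lemma 2 to pass to the limit at continuity points $t$, and then use right-continuity. ∎

**Proof of Theorem 4(b).** Given a direction, let $y$ be the orthogonal projection onto a plane containing it. Push $R$ and $\mu$ to $S^2$ by $(1,y)/\|(1,y)\|$, and symmetrise. Condition (3) holds with $\varepsilon=\Delta_\alpha(P,Q;\mathcal H_2)$.

The uniform probability on $S^2$ corresponds to the planar density $(2\pi)^{-1}(1+\|y\|^2)^{-3/2}$. It gives mass at most $r$ to each band $\{|a\cdot z|\le r\}$. Thus $\omega(r)\le2\pi Ar$. Half-planes correspond to wedges with first vector $(1,0,0)$, so Proposition 1(b) proves the claim. ∎

### A.6 Proof of Theorem 5

Since $|u|\le1$, we have $M\ge1/2$. Let $G=\mathbb E|\rho^\alpha_{v\#P}-\rho^\alpha_{v\#Q}|$, and take $F$ and $\Phi$ as in (15). Let $\lambda$ be the image under $F$ of Lebesgue measure on $[-2,2]$. It has total mass $4$, and
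$$\lambda\ge M^{-1}\mathrm{Leb},\qquad\lambda(\{0\}),\ \lambda(\{1\})\ge1,\qquad W_1(u\#P,u\#Q)=2\int|\Phi|\,d\lambda. \tag{16}$$

**From quantiles to roots.** For $s\in[0,1]^3$, put $E(s)=\Phi(s_1)-\Phi(s_2)+\Phi(s_3)$. For $a\in\{\beta,1-\beta\}$, let
$$B_a=\{s:\ s_2-s_1\ge\beta/32,\ \ s_3-s_2\ge\beta/32,\ \ |E(s)|>|s_1-s_2+s_3-a|\}.$$
Let $q$ be the monic cubic with roots $t_1<t_2<t_3$ in $[-2,2]$, and put $s_i=F(t_i)$. Its linear and quadratic coefficients lie in $[-12,12]$. The event $\{q(u)\le0\}$ has $R$-mass $s_1-s_2+s_3$ and $\mu$-measure $E(s)$.

If $s\in B_a$, then for one choice of sign, $P(\pm q(u)\le0)$ and $Q(\pm q(u)\le0)$ lie strictly on opposite sides of $\alpha$. Fix the sign and the nonconstant coefficients. By (1), the constant coefficients for which this happens have Lebesgue measure at most $|\rho^\alpha_{v\#P}-\rho^\alpha_{v\#Q}|$. The coefficient vectors in question therefore have volume at most $CG$.

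The map from ordered roots to coefficients is injective. On the triples considered, its Jacobian is $\prod_{i<j}|t_i-t_j|\ge(\beta/(32M))^3$. Hence
$$\lambda^{\otimes3}(B_a)\le C_\beta M^3G. \tag{17}$$

**Restricting to sets of the given mass.** Let $\Sigma_a$ consist of the increasing triples in $[0,1]^3$ with $s_1-s_2+s_3=a$ and both gaps at least $\beta/16$. On $\Sigma_a$ we have $|E|\le\beta$, because $|\mu|\le R$ and $\mu$ has total mass zero.

Take $s\in\Sigma_a$, and move any one coordinate towards a neighbouring coordinate by less than $|E(s)|/32$. Since $\Phi$ is 1-Lipschitz, the new triple lies in $B_a$. Integrating in that coordinate, and using (16) and (17), gives
$$\iint_{\Sigma_a}|E(s)|\,\lambda(ds_i)\,\lambda(ds_j)\le C_\beta M^4G\qquad\text{for all }i\ne j. \tag{18}$$
Here the remaining coordinate is determined by the equation defining $\Sigma_a$.

**Applying Lemma 4.** We have
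$$E_1(b,h)=E(\beta-h,\,b,\,b+h),\qquad E_2(b,h)=-E(b,\,b+h,\,1-\beta+h).$$
These triples lie in $\Sigma_\beta$ and $\Sigma_{1-\beta}$, respectively. By (18) and $\mathrm{Leb}\le M\lambda$, both functions have $L^1$ norm at most $C_\beta M^6G$.

The function $E_0$ is obtained from them by setting $h=\beta$, so that $s_1=0$ or $s_3=1$. The atoms of $\lambda$ in (16) give the same bound for $E_0$. Lemma 4 with $p=1$ yields
$$\|\Phi\|_1\le C_\beta M^6G. \tag{19}$$

**Changing the weight.** For $s\le1/2$ and $h\in[\beta/4,\beta/2]$, take $i=1$ if $s\ge13\beta/16$ and $i=2$ otherwise. Then
$$|\Phi(s)|\le|E_i(s,h)|+|\Phi(s+h)|+|\Phi(\beta-h)|+|\Phi(1-\beta+h)|.$$
Average over $h$, and integrate against $\lambda(ds)$. The first term is controlled by (18), applied to the coordinates $s$ and $s+h$. The other terms are controlled by (19). Thus
$$\int_{[0,1/2]}|\Phi|\,d\lambda\le C_\beta M^6G.$$
Replacing $u$ by $-u$ leaves the law of $v$ unchanged, and gives the same bound on $[1/2,1]$. With (16), this proves the first inequality of the theorem.

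Finally, $u$, $u^2$ and $u^3$ have norm at most one in $\mathcal H_3$, so $\|v\|_{\mathcal H_3}\le25$. Also $v\ne0$, since $u\#P$ has a density. Quantiles are positively homogeneous, so normalising $v$ and integrating over $u\sim\gamma_0$ gives the second inequality. ∎
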